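# How Many External Edges Can a Community Survive? Limits of Median Consensus with Malicious Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gava et al. guarantee median consensus inside a community with $f$ malicious agents and up to $k$ external edges per agent, under a robustness condition and a minimum degree of $2f+k+1$. We study how far such a guarantee can go on undirected graphs, when external edges may be attached in the worst possible way. A partition theorem of Stiebitz implies that no graph meets the conditions for $k\ge3$. Larger $k$ is possible only if some agents are *sheltered*, meaning that they have fewer than $k$ external edges. Our main result is the exact number required: $f+1$ for $k=3$, and $2f+k-2$ for $k\ge4$. The second bound assumes that each agent is allowed an external edge or has odd degree. Both are attained by arbitrarily large communities. We also show that, for $k=2$, a community either has maximum degree at least $4f+6$ or has only $O(f+1)$ agents. For $k\geq 1$, the only community whose degrees all equal $2f+k+1$ is the clique $K_{2f+3}$, at $k=1$.

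Keywords: Consensus, Median, Malicious Agents, Communities, Lower Bounds, Graph Partitions

## I. Introduction

In this work we determine how much contact with the rest of a network a community can bear while still agreeing under the Median Consensus Algorithm (MCA). The agents cannot tell which neighbors are malicious, or which belong to their community. We ask for a guarantee that depends only on the community's own graph and on the number of external edges at each agent.

Gava, Vékássy, Cavorsi, Gil and Mallmann-Trenn [1] gave the first such guarantee. It applies to *$(k,f)$-communities*, which are $(k,f+1)$-excess robust graphs of minimum degree at least $2f+k+1$. The form of this condition suggests that each further external edge can be paid for with more internal connectivity. This stops being true at the third edge. No $(k,f)$-community exists for $k\ge3$, and three external edges per agent can freeze the MCA on every graph, with no malicious agent present.

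That observation follows quickly from a theorem of Stiebitz [5], and it leads to our main question. If some agents are to have $k\geq 3$ external edges, how many others must have fewer? The optimum over all topologies is as follows.

| External edges $k$ | $k\le 2$ | $k=3$ | $k\ge4$ |
|---|---|---|---|
| Sheltered agents needed | $0$ | $f+1$ | $2f+k-2$ |

The last entry assumes that no agent has both an even degree and an allowance of zero external edges. Stiebitz's theorem gives the lower bound $f+k-2$. The new point is that, from $k=4$ on, each malicious agent costs *two* sheltered agents. A matching construction extends the guarantee of [1] to every $k$, for all but $2f+k-2$ agents.

The same method shows that two external edges are already expensive. Although [1] asks for degree $2f+3$, a $(2,f)$-community much larger than $f$ needs an agent of degree at least $4f+6$.

Section II reviews earlier work, and Sections III–V fix the model. Section VI states and proves the lower bounds. Section VII gives the matching examples, and Sections VIII and IX discuss consequences and open questions.

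## II. Related Literature

Zhang and Sundaram [2] introduced the MCA and excess robustness, and [1] added external edges. Our Proposition 1 lets their conditions vary from agent to agent. Its proof adapts the standard arguments of [2], [3]. Sets in which every member has a local majority are also known to obstruct weighted-median opinion dynamics [4].

In graph theory, a partition in which every vertex has at least half of its neighbors on its own side is called *internal*. Stiebitz [5] proved that every graph comes within one neighbor per vertex of having one. Kaneko's refinement [6] implies that a graph with positive even degrees and no internal partition contains a triangle. Our Proposition 3 finds a small subgraph of minimum degree $2f+2$ when the absence of such a partition is robust to $f$ exceptions.

Our exchange argument belongs to this line of work. In particular, Ban and Linial [7, Lemma 1] observed that the deficient vertices on the two sides of an extremal cut are completely joined. They also bounded cuts by moving deficient vertices one at a time, as we do.

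Whether large $d$-regular graphs always have an internal partition is known for $d\in\{3,4,5,6,8\}$; see Lin and Zeng [8]. Shapko et al. [9], extending examples of Bryan, construct $d$-regular graphs without one on up to about $d^2/8$ vertices. Constructions in [7] and [9] join an independent set completely to another part of the graph, as our Example 3 does. These works do not consider malicious vertices or a prescribed set of sheltered ones. We know of no earlier counterpart to Theorems 2 and 3.

## III. Background: Robustness

Let $H=(V,E)$ be a finite, simple, undirected graph without isolated vertices. Write $n=|V|$, and let $\mathcal N_u$ and $d_u$ be the neighborhood and degree of $u$ in $H$. The *excess* of any $u\in V$ with respect to $S\subseteq V$ is
$$e_S(u)=|\mathcal N_u\setminus S|-|\mathcal N_u\cap S|.$$
A nonempty set $S$ is *cohesive* if $e_S(u)\le0$ for every $u\in S$.

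We write $S+u$ and $S-u$ for adding and removing an agent, and $c(S)$ for the number of edges between $S$ and $V\setminus S$. For $v\notin S$,
$$e_{V\setminus S}(u)=-e_S(u),\qquad e_{S+v}(u)=e_S(u)-2\cdot\mathbf 1_{uv\in E},\qquad c(S+v)-c(S)=e_S(v).$$
In particular, if $W$ is cohesive and $u\notin W$ has $e_{V\setminus W}(u)\ge0$, then $W+u$ is cohesive.

We use the following published result only in Remark 1.

**Stiebitz's theorem [5].** *If $a,b:V\to\mathbb Z_{\ge0}$ satisfy $d_u\ge a(u)+b(u)+1$ for all $u$, then $V$ splits into nonempty sets $A,B$ such that each $u\in A$ has at least $a(u)$ neighbors in $A$, and each $u\in B$ has at least $b(u)$ neighbors in $B$.*

## IV. Problem Formulation

### A. Graph Structure and Fault Model

The graph $H$ is the subgraph induced by one community. A *profile* $\kappa:V\to\mathbb Z_{\ge0}$ gives each agent an allowance of external edges.

An *environment* for $(\kappa,f)$ is a network containing $H$ as an induced subgraph, in which each $u\in V$ has at most $\kappa_u$ neighbors outside $V$. At most $f$ agents of $V$ are malicious, and the rest are legitimate. Malicious and external agents choose their values arbitrarily, but every agent sends the same value to all its neighbors in each round.

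### B. Community Structure

Put $\mathcal X(S)=\{u\in S: e_S(u)\ge\kappa_u\}$. We consider two conditions.

- **(D)** $d_u\ge 2f+\kappa_u+1$ for every $u\in V$.
- **(R)** For all disjoint nonempty $S_1,S_2\subseteq V$, either $|\mathcal X(S_1)|+|\mathcal X(S_2)|\ge f+1$, or $\mathcal X(S_i)=S_i$ for some $i$.

For the constant profile $\kappa\equiv k$, condition (R) is $(k,f+1)$-excess robustness. The two conditions together then define a $(k,f)$-community [1].

Given $k$, an agent is *exposed* if $\kappa_u\ge k$, and *sheltered* otherwise. We write $Z$ for the set of sheltered agents.

A profile is *tie-free* if every agent has $\kappa_u\ge1$ or odd degree. In that case $u\in\mathcal X(S)$ implies $e_S(u)\ge1$, so $\mathcal X(W)=\emptyset$ for every cohesive $W$.

## V. The Median Consensus Algorithm and RAC

For a fixed $\alpha\in(0,1)$, each legitimate agent updates its value by
$$\xi_u(t+1)=\alpha\,\xi_u(t)+(1-\alpha)\,M_u(t).$$
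Here $M_u(t)$ is the median of the values of all its neighbors, including external ones. For an even number of neighbors, the two middle values are averaged.

The legitimate agents of $V$ reach *Resilient Asymptotic Consensus* (RAC) if they stay in the convex hull of their initial values and converge to a common limit. We say that $H$ *tolerates* $(\kappa,f)$ if they reach RAC in every environment, from all initial values.

## VI. Theoretical Results

We first record the barrier, which is a corollary of [5] and also follows from Proposition 2 below.

**Theorem 1.** *For every $f\ge0$, a $(k,f)$-community exists if and only if $k\le2$. Moreover, every $H$ embeds in a network without malicious agents, with three external neighbors per agent of $H$, in which the MCA has a fixed point that is not constant on $V$.*

The core result measures what it costs to pass this barrier. Define
$$z(3,f)=f+1,\qquad z(k,f)=2f+k-2\quad(k\ge4).$$

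**Theorem 2.** *Let $k\ge3$ and $f\ge0$. Suppose that $H$ tolerates $(\kappa,f)$ and that at least one agent is exposed. If $k\ge4$, suppose also that $\kappa$ is tie-free. Then $|Z|\ge z(k,f)$.*

*Conversely, there are arbitrarily large graphs that tolerate $(\kappa,f)$, where $\kappa_u=1$ for exactly $z(k,f)$ agents and $\kappa_u=k$ for all others.*

The last theorem concerns the communities that do exist.

**Theorem 3.** *Let $H$ be a $(k,f)$-community with maximum degree $\Delta$.*

1. *If $k=2$ and $\Delta\le4f+5$, then $n\le(4f+5)(f+2)$ and $n\le C_0(f+1)$, where $C_0$ is a (very large) absolute constant.*
2. *If $k\ge1$ and $\Delta=2f+k+1$, then $k=1$ and $H=K_{2f+3}$.*

**Remark 1.** Without the tie-free assumption, Stiebitz's theorem gives $|Z|\ge f+k-2$. Indeed, suppose $|Z|\le f+k-3$, and choose $Q\subseteq Z$ with $|Q|\le f$ and $|Z\setminus Q|\le k-3$. Apply the theorem to $H-Z$ with
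$$b(u)=\lceil(d_u-k+1)/2\rceil,\qquad a(u)=b(u)-|\mathcal N_u\cap Q|.$$
Condition (D) gives $a(u)\geq0$, and $a(u)+b(u)+1\le d_u-|\mathcal N_u\cap Z|$. Every exposed agent has excess at most $k-1$ in its set of the pair $(A\cup Q,B)$. This pair violates (R), contrary to Proposition 1 below. Example 4 shows that the tie-free assumption cannot be dropped from Theorem 2.

**Remark 2.** The obstruction is not specific to the median. Consider any update that is a fixed function of an agent's value and its neighbors' values, independent of $\kappa$ and $f$. Suppose it keeps legitimate values in their convex hull whenever (D) holds.

An agent with $a$ neighbors sharing its value and $b<a$ other neighbors must then stay put, since it might belong to a unanimous $K_{a+1}$ and have $b$ external neighbors. Our proof that (R) is necessary uses only this property. The lower bound of Theorem 2 therefore holds for every such rule, on graphs satisfying (D).

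### A. Proof Idea

Build a set one agent at a time, and consider the moment at which it first contains a cohesive subset. Among all such moments, choose one with the smallest cut. The resulting partition is so nearly balanced that moving one agent, in either direction, makes the receiving side cohesive.

After either move, only sheltered agents on the losing side can be reachable, and (R) demands $f+1$ of them. We can transfer about $k/2$ of these before any exposed agent reacts, and $f+1$ must still remain. Each side thus contains about $f+k/2$ sheltered agents, which explains the total $2f+k$.

### B. Formal Analysis

**Proposition 1.** *$H$ tolerates $(\kappa,f)$ if and only if (D) and (R) hold.*

*Proof.* Suppose (D) fails at $u$. Let $\min(f,d_u)$ malicious neighbors and $\kappa_u$ external neighbors of $u$ hold $1$, and start all legitimate agents at $0$. Then $M_u(0)\ge1/2$, and $u$ leaves the convex hull.

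Suppose $(S_1,S_2)$ violates (R). Make $\mathcal X(S_1)\cup\mathcal X(S_2)$ malicious. Start $S_1$ at $0$ and $S_2$ at $1$, and let the malicious agents keep these values. Give each legitimate $u\in S_i$ exactly $\kappa_u$ external neighbors that keep the value of $S_i$. Since $e_{S_i}(u)<\kappa_u$, a strict majority of the neighbors of $u$ share its value, so $u$ never moves. Both sets contain legitimate agents, so agreement fails.

Now assume (D) and (R). By (D), legitimate agents of $V$ form a strict majority of the neighbors of each $u\in V$. Both middle values therefore lie in the convex hull of the legitimate values, and these hulls are nested over time.

Let $[m,M]$ be the hull at time $t$, with $m<M$. Put $\gamma=\min\{\alpha,(1-\alpha)/2\}$ and $\epsilon_j=\gamma^j(M-m)/2$, and define the disjoint sets
$$S_1^j=\{u\in V:\xi_u(t+j)>M-\epsilon_j\},\qquad S_2^j=\{u\in V:\xi_u(t+j)<m+\epsilon_j\}.$$
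A legitimate agent outside $S_i^j$ is outside $S_i^{j+1}$, because $\gamma\le\alpha$.

If both sets contain legitimate agents, (R) gives a legitimate $u$ in, say, $\mathcal X(S_1^j)$. At least half of all its neighbors hold values at most $M-\epsilon_j$. Its median is thus at most $M-\epsilon_j/2$, and $u\notin S_1^{j+1}$. After $n$ rounds, one of the two sets has no legitimate agent. The length of the hull has then been multiplied by at most $1-\gamma^n/2$, which proves RAC. ∎

Call a set *loose* if it has no cohesive subset. A pair $(S,v)$ with $v\notin S$ is *critical* if $S$ is loose and $S+v$ is not. Critical pairs exist, because $\emptyset$ is loose and $V$ is cohesive. They have $S\neq\emptyset$, because no singleton is cohesive.

The *height* of a critical pair is $h(S,v)=c(S)+c(S+v)$. A critical pair of minimum height is *lowest*.

**Lemma 1.** *Let $(S,v)$ be lowest, and put $\sigma=-e_S(v)$.*

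1. *$\sigma\ge0$, and $S+v$ is cohesive.*
2. *Every $u\notin S$ has $e_{V\setminus S}(u)\le\sigma$. If equality holds and $\sigma>0$, then $(S,u)$ is lowest.*
3. *If $|S|$ is minimum among lowest pairs, then $\sigma\le1$ and $e_S(u)\le2-\sigma$ for all $u\in S$.*

*Proof.* (1) Some cohesive subset of $S+v$ contains $v$, so $e_S(v)\le0$. Let $u\in S$. If $S-u+v$ is not loose, then $(S-u,v)$ is critical, and
$$e_S(u)+e_{S+v}(u)=h(S,v)-h(S-u,v)\le0. \tag{1}$$
If $S-u+v$ is loose, then $(S-u+v,u)$ is critical, and
$$\sigma+e_{S+v}(u)=h(S,v)-h(S-u+v,u)\le0. \tag{2}$$
Since $e_{S+v}(u)\le e_S(u)$, both cases give $e_{S+v}(u)\le0$.

(2) The claim is clear for $u=v$, so let $u\notin S+v$. If $S+u$ is loose, then $(S+u,v)$ is critical. Comparing heights gives $e_S(u)+e_{S+v}(u)\ge0$, so $e_{V\setminus S}(u)\le0$. Otherwise $(S,u)$ is critical, and
$$\sigma-e_{V\setminus S}(u)=h(S,u)-h(S,v)\ge0.$$

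(3) Inequality (1) is now strict. As $e_{S+v}(u)\ge e_S(u)-2$, it gives $e_S(u)\le0$. Inequality (2) gives $e_S(u)\le2-\sigma$. The set $S$ is nonempty and not cohesive, so some $u\in S$ has $e_S(u)\ge1$. This agent satisfies (2), whence $\sigma\le1$. ∎

Call $(A,v,B)$ a *pivot triple* if $(A,v)$ is lowest, $e_A(v)=0$ and $B=V\setminus(A+v)$.

**Proposition 2.**

*(a) In every pivot triple, both $A+v$ and $B+v$ are cohesive.*

*(b) If there is no pivot triple, then $V$ has a partition $(A,B)$ in which every agent has excess at most $1$ on its own side. The sets $X\subseteq A$ and $Y\subseteq B$ of agents with excess exactly $1$ are nonempty. Moreover, $B+x$ and $A+y$ are cohesive for all $x\in X$ and $y\in Y$.*

*In either case, $V$ splits into two nonempty sets in which all excesses are at most $2$.*

*Proof.* Part (a) is Lemma 1(1) and 1(2) with $\sigma=0$. The partition $(A,B+v)$ then has all excesses at most $2$.

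For (b), take a lowest pair $(A,v)$ with $|A|$ minimum, and put $B=V\setminus A$. Then $\sigma=1$, and Lemma 1 bounds all excesses by $1$. We have $v\in Y$, and $X\ne\emptyset$ because $A$ is not cohesive.

For $y\in Y$, the pair $(A,y)$ is lowest, so $A+y$ is cohesive. This forces $y$ to be adjacent to every $x\in X$. Adding any $x\in X$ to $B$ therefore lowers the excess of every agent of $Y$, and makes $B+x$ cohesive. ∎

**Proposition 3.** *Let $H$ be $(2,f+1)$-excess robust, with minimum degree at least $2f+2$. There is a nonempty set $\Gamma$ of agents of even degree, each with at least $2f+2$ neighbors in $\Gamma$, such that $|\Gamma|\le1+\max_{u\in\Gamma}d_u$.*

*Proof.* Robustness excludes two disjoint cohesive sets, and it excludes the partition in Proposition 2(b). So pivot triples exist. Every pivot triple $(A,v,B)$ has three properties.

*(i) $(B,v,A)$ is a pivot triple.* The set $B$ is loose because it is disjoint from the cohesive set $A+v$. Also $B+v$ is cohesive, $e_B(v)=0$, and $h(B,v)=h(A,v)$.

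*(ii) The set $\mathcal X(A)=\{x\in A:e_A(x)\ge2\}$ has at least $f+1$ agents.* Apply (R) to $(A,B+v)$. If $\mathcal X(A)=A$, use $|A|\ge d_v/2\ge f+1$.

*(iii) Each $x\in\mathcal X(A)$ is adjacent to $v$, and $(A+v-x,x,B)$ is a pivot triple.* Since $A+v$ is cohesive, $x$ is adjacent to $v$ and $e_{A+v}(x)=0$. A cohesive subset of $A+v-x$ would contain $v$, because $A$ is loose. But $e_{A+v-x}(v)=2$, so there is none. The pair $(A+v-x,x)$ is thus critical, and its height is $2c(A+v)=h(A,v)$.

Fix a pivot triple $(A,v,B)$, and define
$$T=\{y\in A+v:(A+v-y,y,B)\text{ is a pivot triple}\},$$
$$T'=\{y\in B+v:(B+v-y,y,A)\text{ is a pivot triple}\}.$$
Let $\Gamma=T\cup T'$. Its agents have even degree, and $T\cap T'=\{v\}$.

By (ii) and (iii), every $y\in T$ has at least $f+1$ neighbors in $T$. As $B+y$ is cohesive, $y$ is also adjacent to all of $\mathcal X(B)$. By (i)–(iii), this is a subset of $T'-v$ with at least $f+1$ agents. So $y$ has at least $2f+2$ neighbors in $\Gamma$.

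Finally, any $x\in\mathcal X(B)$ has exactly $d_x/2+1$ neighbors outside $B$, and these include $T$. Hence $|T|\le d_x/2+1$. The same statements hold for $T'$ by symmetry, and the size bound follows. ∎

### C. Proof of Theorem 1

The partition $(S_1,S_2)$ from Proposition 2 violates (R) for every constant profile $k\ge3$. Example 1 supplies communities for $k\le2$.

For the network, start $S_1$ at $0$ and $S_2$ at $1$. Add two disjoint cliques of size $3n$, holding $0$ and $1$ respectively. Join each agent of $V$ to three private agents in the clique that holds its value. Every agent in the network now shares its value with a strict majority of its neighbors, so nothing moves. ∎

### D. Proof of Theorem 2

Examples 2 and 3 prove the converse. For the lower bound, (D) and (R) hold by Proposition 1.

Let $k=3$, and take a partition with all excesses at most $2$. Only sheltered agents belong to $\mathcal X(S_1)\cup\mathcal X(S_2)$. By (D), each agent has at least $f$ neighbors on its own side, so both sides have at least $f+1$ agents. Every alternative in (R) now gives $|Z|\ge f+1$.

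Let $k\ge4$, and suppose for a contradiction that $|Z|\le2f+k-3$.

**Step 1: Every cohesive set has at least $f+(k+3)/2$ agents.**

If the set contains an exposed agent $u$, its size is at least $1+d_u/2$, and (D) suffices. It remains to rule out cohesive subsets of $Z$ of size at most $f+k$.

Let $W$ be a largest such subset. Every exposed agent $u$ lies outside $W$ and has
$$e_{V\setminus W}(u)\le2(f+k)-(2f+k+1)=k-1.$$
An exposed agent exists and $\mathcal X(W)=\emptyset$, so (R) gives at least $f+1$ agents in $\mathcal X(V\setminus W)$, all sheltered. Adding one of them to $W$ preserves cohesion. By maximality $|W|=f+k$, and so $|Z|\ge2f+k+1$, a contradiction.

**Step 2: Counting on one side.** *Suppose that $V\setminus P$ is cohesive and that $P$ contains an exposed agent. If every exposed $u\in P$ has $e_P(u)\le r\le k-1$, then*
$$|P\cap Z|\ge f+1+\left\lfloor\frac{k-1-r}{2}\right\rfloor. \tag{3}$$

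No exposed agent belongs to $\mathcal X(P)$, so (R) gives $\mathcal X(P)\subseteq Z$ and $|\mathcal X(P)|\ge f+1$. This proves (3) when $r\ge k-2$.

Otherwise, remove one agent of $\mathcal X(P)$ from $P$. The complement stays cohesive, and the remaining excesses rise by at most $2$. Apply induction with $r+2$ in place of $r$, and count the removed agent.

**Step 3: Counting on both sides.**

Suppose first that there is a pivot triple $(A,v,B)$. The complement of $A$ is cohesive, and excesses in $A$ are at most $2$. If $A$ contains an exposed agent, (3) gives
$$|A\cap Z|\ge f+1+\lfloor(k-3)/2\rfloor.$$
If $A\subseteq Z$, Step 1 applied to $A+v$ gives the same inequality. It also holds for $B$, and hence
$$|Z|\ge2f+2+(k-4)=2f+k-2.$$

Otherwise take $A,B,X,Y$ from Proposition 2(b). By (R), some agent belongs to $\mathcal X(A)\cup\mathcal X(B)$. It is sheltered, and it has excess exactly $1$ because $\kappa$ is tie-free. We can therefore choose $x\in X$ and $y\in Y$ with at least one of them sheltered.

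The complement of $A-x$ is cohesive, and excesses in $A-x$ are at most $3\le k-1$. If $A-x$ contains an exposed agent, (3) gives
$$|(A-x)\cap Z|\ge f+1+\lfloor(k-4)/2\rfloor.$$
If $A-x\subseteq Z$, Step 1 applied to $A+y$ gives the same inequality. It also holds for $B-y$. Counting $x$ or $y$ as well,
$$|Z|\ge2f+2+(k-5)+1=2f+k-2.$$
Both cases contradict our assumption. ∎

### E. Proof of Theorem 3

**Part 2.** Here $H$ is regular. Theorem 1 excludes $k\ge3$. Proposition 3 excludes $k=2$, since $2f+3$ is odd.

For $k=1$, all degrees and excesses are even, so $H$ is $(2,f+1)$-excess robust. Proposition 3 gives a set $\Gamma$ of at most $2f+3$ agents that induces minimum degree $2f+2$. It is therefore a component isomorphic to $K_{2f+3}$. Another component would be a second, disjoint cohesive set, contrary to (R).

**Part 1, quadratic bound.** Take $\Gamma$ from Proposition 3, and put $g=f+1$. The degrees of its agents are even, and hence at most $4g$. So $\Gamma$ is cohesive, $|\Gamma|\le4g+1$, and $c(\Gamma)\le2g|\Gamma|$.

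For any $S$ with $\Gamma\subseteq S\ne V$, condition (R) applied to $(\Gamma,V\setminus S)$ gives an agent $u\notin S$ with $e_{V\setminus S}(u)\ge2$. Adding $u$ to $S$ lowers $c(S)$ by this excess. Therefore
$$n\le|\Gamma|+c(\Gamma)/2\le(4f+5)(f+2).$$

**Part 1, linear bound.** Put $C=25e^{1001}$. The quadratic bound handles bounded $f$, so it suffices to show that $n\le Cg$ for all sufficiently large $f$. Suppose $n>Cg$.

Let $S_0$ consist of $\Gamma$ and all agents with at least $g/2$ neighbors in $\Gamma$. Since $|\Gamma|\le5g$, $c(\Gamma)\le10g^2$ and $\Delta\le5g$, we have
$$|S_0|\le25g,\qquad c(S_0)\le125g^2.$$
Form $S_{i+1}$ from $S_i$ by adding an outside agent with the largest excess $\lambda_i$ with respect to $V\setminus S_i$. The $\lambda_i$ are positive and sum to $c(S_0)$.

If $\lambda_i\ge g^2/(8|S_i|)$ held whenever $|S_i|\le Cg$, their sum would be at least $(g^2/8)\ln(C/25)>125g^2$. Hence some $S=S_i\neq V$ satisfies $|S|\le Cg$, $c(S)\le125g^2$, and
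$$e_{V\setminus S}(u)<\frac{g^2}{8|S|}\quad\text{for all }u\notin S. \tag{4}$$

Let $U$ be the set of agents $u\notin S$ with $e_{V\setminus S}(u)>0$. Each has more than $g$ neighbors in $S$, so $|U|\le125g$. Each also has more than $g/2$ neighbors in $S\setminus\Gamma$, because it lies outside $S_0$.

Choose $Q\subseteq S\setminus\Gamma$ by including agents independently with probability $f/(2|S|)$. Markov's inequality gives $|Q|\le f$ with probability at least $1/2$. For $u\in U$, the mean $\mu_u$ of $|\mathcal N_u\cap Q|$ satisfies
$$\mu_u\ge\frac{fg}{4|S|}\ge\max\left\{\frac{g^2}{8|S|},\frac{f}{4C}\right\}.$$
By Chernoff's bound, $|\mathcal N_u\cap Q|\le\mu_u/2$ has probability at most $e^{-f/(32C)}$. For large $f$ we have $125g\,e^{-f/(32C)}<1/2$. A union bound and (4) then give a set $Q$ with $|Q|\le f$ and
$$e_{(V\setminus S)\cup Q}(u)\le0\quad\text{for all }u\notin S. \tag{5}$$

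Let $W$ be a maximal cohesive set with $\Gamma\subseteq W\subseteq S\setminus Q$. With respect to $V\setminus W$, agents of $S\setminus(Q\cup W)$ have negative excess by maximality. Agents outside $S$ have nonpositive excess by (5). Thus $\mathcal X(W)=\emptyset$ and $\mathcal X(V\setminus W)\subseteq Q$, while $V\setminus W\not\subseteq Q$. This contradicts (R). ∎

## VII. Examples

Throughout this section $m\ge f+3$, and (D) is immediate in each example. Every member of a set $S$ in $K_n$ has excess $n+1-2|S|$.

**Example 1: Two external edges.** In an odd clique, the smaller of two disjoint sets has excess at least $2$ at every agent. So $K_{2m+1}$ is a $(k,f)$-community for $k\le2$. Taking $m=f+3$, the linear order in Theorem 3(1) is optimal for $f\geq1$. The same argument shows that $K_{2f+3}$ is a $(1,f)$-community.

**Example 2: Three external edges.** In $K_{2m}$, give $f+1$ agents the allowance $1$ and all others the allowance $3$. A set $S$ of at most $m-1$ agents has $\mathcal X(S)=S$. If neither of two disjoint sets is this small, they form a bisection and all excesses equal $1$. All $f+1$ sheltered agents then count toward (R).

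**Example 3: Any $k\ge4$.** Join an independent set $Z$ of $2f+k-2$ agents completely to a clique $P$ of $2m+1$ agents. Put $\kappa=1$ on $Z$ and $\kappa=k$ on $P$.

Of two disjoint nonempty sets, one, say $S$, contains at most $m$ agents of $P$. Every agent of $S\cap Z$ then belongs to $\mathcal X(S)$. If there are at least $f+1$ of them, (R) holds. Otherwise each $u\in S\cap P$ has
$$e_S(u)\ge(2m+|Z|)-2(m-1+f)=k,$$
so $\mathcal X(S)=S$. By Proposition 1, this example and Example 2 prove the converse in Theorem 2.

**Example 4: Ties matter.** In $K_{2m+1}$, give $f+2$ agents the allowance $0$ and all others the allowance $4$. A set $S$ of at most $m-1$ agents has $\mathcal X(S)=S$. Two larger disjoint sets have sizes $m$ or $m+1$, and omit at most one agent. They contain at least $f+1$ sheltered agents, all with nonnegative excess, so (R) holds.

This attains the bound of Remark 1 for $k=4$, and is below $2f+2$ when $f\ge1$.

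**Example 5: Hubs.** Take a complete tripartite graph with odd part sizes $2f+3$, $2f+3$ and $2m+1$, and put $\kappa\equiv2$. All degrees are even.

Suppose $(S_1,S_2)$ violates (R). Each $S_i$ has an agent with at least half of its neighbors in $S_i$, so $S_i$ holds a strict majority of some part. That majority exceeds $f$, so one of its agents is also outside $\mathcal X(S_i)$. Hence $S_i$ holds a strict majority of a second part. Two disjoint sets cannot both do this.

These graphs are therefore arbitrarily large $(2,f)$-communities with $O((f+1)n)$ edges. The maximum degree in Theorem 3(1) cannot be replaced by the minimum or the average degree, if the threshold is allowed to be any multiple of $f+1$ exceeding $12$.

## VIII. Practical Use Cases

*Blockchain sharding.* Suppose a shard runs the MCA and does not control where its cross-shard links lead. It cannot allow three such links at every node, however densely it is wired. Example 3 lets all but $2f+k-2$ nodes have $k\ge4$ such links, while the remaining nodes have one. Theorem 2 shows that no design allowing at least one link per node does better.

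*Distributed sensing.* When radios limit the degree, two external links per sensor are costly. If no sensor has more than $4f+5$ neighbors in its region, Theorem 3 bounds the size of that region in terms of $f$ alone.

## IX. Conclusions

Under worst-case external wiring, the MCA supports two external edges at every agent and no more. For tie-free profiles, we found the exact number of sheltered agents needed to go further. We also showed that large communities with two external edges per agent need about twice the degree suggested in [1], at some agent.

These lower bounds do not apply to specially designed external wiring, or to algorithms that are told $k$ and $f$. Two questions remain open here. For $k\ge5$ and profiles with ties, the optimal number of sheltered agents lies between $f+k-2$ and $2f+k-2$. We also have not shown that the threshold $4f+5$ in Theorem 3 is the largest possible.
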